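# From Order to Orthogonality: The Floors of CKA on the Lattice of Alignment Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations are compared both by the order of their distances and by linear scores such as centered kernel alignment (CKA). Shi et al. (2026) place these criteria in one lattice. They give representations of $m$ inputs that order all distances identically while their CKA tends to a value as small as $1/\sqrt{m-1}$. We determine how far this example can be improved. For every sufficiently large $m$, we construct $m$ points in $\mathbb R^{100}$ and $m$ points in the plane whose pairwise distinct distances come in the same order and whose cross-covariance is exactly zero. Their CKA and all their canonical correlations vanish, and the plane cannot be replaced by a line. For unit-norm features with the same order, CKA is positive, but its infimum at each such $m$ is zero. The answer changes when the features of both models have unit norm and also mean zero. The order of all distances then forces $\mathrm{CKA}\ge1/\sqrt{m-1}$, which is optimal for even $m\ge6$. It also forces $\mathrm{CKA}\ge1/(80\sqrt d)$ for effective dimensions at most $d$, which is optimal up to the constant. In the same class, equal neighbor rankings force only $(4+o(1))/m$. Equal $k$-neighbor sets and spanning trees force no positive value when $k\le2\lfloor m/20\rfloor$.

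## 1 Introduction

The evidence for the Platonic Representation Hypothesis (Huh et al., 2024) comes mainly from shared nearest neighbors, and the evidence from CKA is weaker (Gröger et al., 2026). The Lattice Representation Hypothesis of Shi et al. (2026) explains such differences by the position of each criterion in a lattice. Neighbor sets and spanning trees lie below the order of all distances, and the observable behind CKA lies above it.

To separate the two sides, Shi et al. (2026, Proposition D.1) pass a Gram matrix $K$ through an exponential link. The link keeps the order of all distances and sends CKA to $(\mathrm{PR}/(m-1))^{1/2}$, where $\mathrm{PR}\ge1$ is the effective dimension of $K$. This limit is never below $1/\sqrt{m-1}$. Moreover, the transformed matrix has full rank, so the original features remain a linear function of the new ones.

The example thus leaves open *whether the order of all distances forces any linear relation between two representations*. We study this question through the floor of an observable, i.e., the infimum of CKA over pairs that agree on the observable.

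> **Floors of CKA.** *On enough inputs, two representations can order all distances identically and be exactly uncorrelated. For features with unit norm and mean zero, the same agreement forces CKA to be at least $1/\sqrt{m-1}$.*

Our results are as follows.

1. For all large $m$, identical orders are compatible with zero cross-covariance, with features of dimensions 100 and 2 that are not normalized (Theorem 1). Exact zero is impossible if one representation is one-dimensional or both have unit norm (Proposition 1). For unit-norm features, the floor is nevertheless zero at these $m$ (Corollary 1).

2. Agreement of the squared distances up to a positive affine map, the next observable above the order, forces $\mathrm{CKA}\ge1/\sqrt{m-1}$ (Proposition 2).

3. For features with unit norm and mean zero, the order of all distances, the neighbor rankings, and the neighbor sets have three different floors (Theorem 2). In this class, the value $1/\sqrt{m-1}$ of Shi et al. is optimal.

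4. In the same class, the order gives a bound that depends on the effective dimensions and not on $m$ (Theorem 3).

| Agreement on | Unit norm | Unit norm and mean zero |
|---|---|---|
| distances up to rescaling | $1$ | $1$ |
| squared distances up to a positive affine map | $1/\sqrt{m-1}$ | $1/\sqrt{m-1}$ |
| order of all distances | $0$ | $1/\sqrt{m-1}$ |
| ranking from every anchor | $0$ | $(4+o(1))/m$ |
| $k$-neighbor sets and spanning tree | $0$ | $0$ |

**Table 1.** Floors of CKA for sufficiently large even $m$ and $k\le2\lfloor m/20\rfloor$.

## 2 Observables and Their Floors

**Setting and Notation.** Models A and B represent $m\ge5$ inputs by vectors $x_1,\dots,x_m$ and $y_1,\dots,y_m$, with means $\bar x$ and $\bar y$. Their Gram matrices are $K_A$ and $K_B$, and their squared distances are $D_A$ and $D_B$. We write $n=m-1$, $H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$, and $\bar K=HKH$. With the cross-covariance $\Sigma_{AB}=m^{-1}\sum_i(x_i-\bar x)(y_i-\bar y)^\top$, and $\Sigma_{AA}$ and $\Sigma_{BB}$ defined likewise, linear CKA (Kornblith et al., 2019) is

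$$
\mathrm{CKA}=\frac{\langle\bar K_A,\bar K_B\rangle_F}{\|\bar K_A\|_F\|\bar K_B\|_F}=\frac{\|\Sigma_{AB}\|_F^2}{\|\Sigma_{AA}\|_F\|\Sigma_{BB}\|_F}.
$$

The effective dimension of model A is the participation ratio $\mathrm{PR}_A=(\operatorname{tr}\bar K_A)^2/\|\bar K_A\|_F^2$, which is at most the dimension of its features. We call a representation *centered* if its features have unit norm and mean zero, i.e., if $K$ has unit diagonal and $K\mathbf 1=0$.

We use the following observables of Shi et al. (2026):

- $T_{G/\mathrm{Aff}}$, the off-diagonal squared distances up to an affine map of positive slope;
- $T_E$, the order of all distances;
- $T_O$, the ranking of the other inputs by distance from each anchor;
- $T_{N,k}$, the sets of $k$ nearest neighbors;
- $T_{SL}$, the edges of the minimum spanning tree in their order of addition.

Writing $T\preceq T'$ when $T'$ determines $T$, their Proposition 1 gives $T_{N,k}\preceq T_O\preceq T_E\preceq T_{G/\mathrm{Aff}}$ and $T_{SL}\preceq T_E$ for pairwise distinct distances.

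**Definition 1 (Floor).** The floor $\Phi_m(T)$ is the infimum of CKA over pairs of unit-norm representations of $m$ inputs that have pairwise distinct distances and equal values of $T$. The centered floor $\Phi^0_m(T)$ is the same infimum over centered pairs.

Both floors are monotone under $\preceq$. Examples are easier to describe with tied distances, and the following lemma removes the ties.

**Lemma 1 (Breaking Ties).** *Every pair $(K_A,K_B)$ of unit-diagonal Gram matrices is a limit of such pairs with pairwise distinct distances, which are centered if $K_A$ and $K_B$ are centered. The two approximating matrices order any two pairs of inputs alike, unless $K_A$ and $K_B$ order them strictly and oppositely.*

## 3 What the Order of Distances Leaves Undetermined

### 3.1 Identical Orders Are Compatible with Zero Cross-covariance

**Theorem 1 (Ordinal Agreement with Orthogonality).** *There is an $m_0$ such that, for every $m\ge m_0$, there are $x_1,\dots,x_m\in\mathbb R^{100}$ and $y_1,\dots,y_m\in\mathbb R^2$, each with pairwise distinct distances, that satisfy*

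$$
\|x_i-x_j\|<\|x_k-x_l\|\iff\|y_i-y_j\|<\|y_k-y_l\|\qquad\text{for all }i,j,k,l
$$

*and $\Sigma_{AB}=0$.*

The two representations differ by a strictly increasing link with zero residual. They share every neighbor set at every scale, the spanning tree, and the dendrogram. Their CKA and all their canonical correlations are zero, and the best affine predictor of either one from the other is a constant. Zero cross-covariance also persists under every linear map of either representation, so no change of gauge restores a correlation.

The construction starts from 102 weighted sites. Let $L=\{o\}\cup I\cup J$ with $|I|=49$ and $|J|=50$, and let $(e_v)_{v\in L}$ be the standard basis of $\mathbb R^{100}$. Model A places $L$ on a regular simplex, so all distances within $L$ are tied and impose no constraint on model B. Two further sites $p$ and $q$ cancel the covariance.

| Site | $x$ | $y$ | Weight $\mu$ | $\mu y$ |
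|---|---|---|---|---|
| $o$ | $e_o$ | $-10^{-6}(2366,1313)$ | $10^6$ | $(-2366,-1313)$ |
| each $v\in I$ | $e_v$ | $y_I=(1,-2)$ | $48$ | $(48,-96)$ |
| each $v\in J$ | $e_v$ | $y_J=(0,220)$ | $6/11$ | $(0,120)$ |
| $p$ | $104e_o+3\,\mathbf 1_I-5\,\mathbf 1_J$ | $(200,100)$ | $3/25$ | $(24,12)$ |
| $q$ | $13e_o+12\,\mathbf 1_I-12\,\mathbf 1_J$ | $(-210,105)$ | $1/21$ | $(-10,5)$ |

**Table 2.** The weighted configuration.

Let $\bar y$ be the weighted mean, and put $Y_t=\mu_t(y_t-\bar y)$ for $t\in\{p,q\}$. The weighted cross-covariance is proportional to $\sum_w\mu_wx_w(y_w-\bar y)^\top$. Its row $v$ vanishes exactly when

$$
\mu_v(y_v-\bar y)+x_p(v)\,Y_p+x_q(v)\,Y_q=0.\tag{1}
$$

The three identities

$$
\begin{aligned}
(-2366,-1313)+104\,(24,12)+13\,(-10,5)&=0,\\
(48,-96)+3\,(24,12)+12\,(-10,5)&=0,\\
(0,120)-5\,(24,12)-12\,(-10,5)&=0
\end{aligned}
$$

give (1) for all $v\in L$ with $0$ in place of $\bar y$. The coordinates of $x_p$ and of $x_q$ sum to one, so summing over $v\in L$ shows that $\bar y=0$. The weighted cross-covariance is therefore zero.

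| Pair | within $L$ | $p,o$ | $p,I$ | $p,J$ | $q,o$ | $q,I$ | $q,J$ | $p,q$ |
|---|---|---|---|---|---|---|---|---|
| $D_A$ | 2 | 12300 | 12502 | 12518 | 14400 | 14402 | 14450 | 14700 |
| $D_B$ | $\le49285$ | 50000* | 50005 | 54400 | 55125* | 55970 | 57325 | 168125 |

**Table 3.** Squared distances. Starred entries replace $y_o$ by $0$ and are correct to within 2, since $\|y_o\|<0.003$.

Both rows of Table 3 increase, so no comparison is reversed. The two sizes of the groups $I$ and $J$ make this possible. The vector $x_p$ mainly separates $o$ from $I\cup J$, whereas $x_q$ mainly separates $J$ from the rest. Hence $p$ and $q$ rank $o$, $I$, and $J$ alike and still form the most distant pair, as they do in the plane. Appendix B removes the ties and the weights while keeping the covariance exactly zero.

### 3.2 A Line or a Sphere Keeps CKA Positive

Theorem 1 uses a plane and features that are not normalized. Neither choice can be dropped.

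**Proposition 1 (Obstructions to Exact Orthogonality).** *Let two representations have pairwise distinct distances and agree on $T_O$.*

1. *If one of them is one-dimensional, then $\mathrm{CKA}>0$.*
2. *If both have unit norm, then $\mathrm{CKA}\ge(1-\|\bar x\|)(1-\|\bar y\|)/(4n^2)>0$.*

The second bound tends to zero when the features concentrate in a small cap. Small caps approximate every Euclidean configuration, so normalization alone gives no positive floor.

**Corollary 1 (Zero Floor).** *For $m\ge m_0$ and every $T\preceq T_E$, $\Phi_m(T)=0$.*

The next observable in the chain does have a positive floor.

**Proposition 2 (Affine Agreement).** *We have $\Phi^0_m(T_{G/\mathrm{Aff}})\ge\Phi_m(T_{G/\mathrm{Aff}})\ge1/\sqrt{m-1}$, with equality throughout for even $m$.*

## 4 What the Order Determines for Centered Features

### 4.1 Order, Rankings, and Neighbor Sets Have Different Floors

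Without centering, and for $m\ge m_0$, CKA does not distinguish the observables at or below $T_E$, since all have floor zero. Centering separates them.

**Theorem 2 (Centered Floors).**

1. *$\Phi^0_m(T_E)\ge1/\sqrt{m-1}$, with equality for even $m$.*
2. *Centered representations with pairwise distinct distances that agree on $T_O$ have $\mathrm{CKA}\ge\sqrt{\mathrm{PR}_A\mathrm{PR}_B}/(m-1)$. As $m\to\infty$, $\Phi^0_m(T_O)=(4+o(1))/m$.*
3. *For $m\ge20$, the centered floor is zero under simultaneous agreement on $T_{SL}$ and on $T_{N,k}$ for all $k\le2\lfloor m/20\rfloor$.*

The extremal pair in part 1 consists of two antipodal clusters and a regular simplex. Up to translation and scale, it is the extreme case of the example of Shi et al. The first bound in part 2 is the random-pairing baseline of their Proposition 4. The gap between parts 1 and 2 comes from comparisons between different anchors. Without these comparisons, one model can cluster the first half of the inputs while the other model clusters the second half.

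### 4.2 The Effective Dimension Can Replace the Number of Inputs

The floors of Theorem 2 vanish as the evaluation set grows. For models of bounded effective dimension, the order gives a bound that is uniform in $m$.

**Theorem 3 (A Floor Independent of the Evaluation Size).** *Centered representations with pairwise distinct distances that agree on $T_E$ satisfy*

$$
\mathrm{CKA}\ge\frac{1}{80\sqrt{\max\{\mathrm{PR}_A,\mathrm{PR}_B\}}}.
$$

*Conversely, for every odd $d$ and every $m\ge6$ divisible by $d+1$, there is a sequence of such pairs with $\max\{\mathrm{PR}_A,\mathrm{PR}_B\}\to d$ and $\mathrm{CKA}\to1/\sqrt d$.*

The proof uses the fact that the cubes of the entries of a Gram matrix have a nonnegative sum. A centered representation therefore cannot carry its variance in negative similarities without also having large positive similarities.

## 5 Potential Applications

**Reading a Low CKA.** For centered features, a CKA below $1/\sqrt{m-1}$ certifies that the two models order some distances differently. A CKA below the random-pairing baseline certifies that some neighbor ranking differs. Without centering, no positive threshold gives either certificate once $m\ge m_0$.

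**Ordinal Losses and Linear Connectors.** A student trained to reproduce the distance comparisons of a teacher can succeed on every comparison while a least-squares connector recovers nothing (Theorem 1). A guarantee of linear recovery from such a loss needs an assumption on the data or the features.

**Preprocessing.** Subtracting the geometric median and then normalizing gives centered features whenever this median is not a data point. Theorems 2 and 3 apply when the ordinal agreement is measured after this step.

## Appendix A Related Work

**Ordinal and Linear Scores.** The closest result is Proposition D.1 of Shi et al. (2026), described in Section 1. Soares et al. (2026) score the agreement of triplet and quadruplet comparisons, and both of their indices equal one on the pair of Theorem 1. Davari et al. (2023) make CKA small by translating a subset of the inputs, and Cloos et al. (2025) explore the joint ranges of several scores numerically. We know of no earlier example with identical distance orders and zero cross-covariance, and of no earlier determination of the floors in Theorems 2 and 3.

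**Uniqueness of Ordinal Embeddings.** Distance comparisons asymptotically determine samples that fill a domain, when both configurations have the dimension of that domain (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). Ellenberg and Jain (2019, Example 2) note that separated clusters can be moved apart without changing any triplet comparison. In that example the two configurations stay positively correlated, as Proposition 1 requires on a line.

**Tools.** The realization of any order by a perturbed simplex is classical (Lingoes, 1971; Bilu and Linial, 2005). Equation (1) is a weighted form of Gale duality (Ziegler, 1995, Chapter 6). The cubic polynomial in Lemma C.2 is of the type used in linear programming bounds for spherical codes (Delsarte et al., 1977; Levenshtein, 1979). We also use Hoeffding's covariance identity and Chebyshev's inequality that similarly ordered functions have nonnegative covariance. Lemma C.1 is an elementary refinement of the latter, for which we claim no novelty.

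## Appendix B Proofs for Sections 2 and 3

### B.1 Breaking Ties

*Proof of Lemma 1.* Let $S=(m/n)H$ be the Gram matrix of the centered regular simplex. If $E$ is small and symmetric, with zero diagonal and zero row sums, then $S+E$ is a centered Gram matrix.

Given distinct pairs $e$ and $e'$, choose a vertex in $e'\setminus e$ and a 4-cycle through $e$ that avoids this vertex, using $m\ge5$. Alternating signs on the cycle give such an $E$ with $E_e\ne E_{e'}$. Hence $G=S+E$ has pairwise distinct off-diagonal entries for a generic small $E$. Put

$$
K_A^\varepsilon=(1-\varepsilon-\varepsilon^2)K_A+\varepsilon K_B+\varepsilon^2G,\qquad
K_B^\varepsilon=(1-\varepsilon-\varepsilon^2)K_B+\varepsilon K_A+\varepsilon^2G.
$$

For small $\varepsilon>0$, the entries of $K_A^\varepsilon$ are ordered lexicographically by $(K_A,K_B,G)$, and those of $K_B^\varepsilon$ by $(K_B,K_A,G)$. The claim follows. ∎

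### B.2 A Weighted Configuration without Ties

A site $v$ is *splittable* if there are vectors $\xi_v$ and $\eta_v$ with

$$
\langle\xi_v,x_w-x_v\rangle\,\langle\eta_v,y_w-y_v\rangle>0\qquad\text{for all }w\ne v.\tag{2}
$$

**Lemma B.1.** *There are 102 positively weighted sites in $\mathbb R^{100}\times\mathbb R^2$ with pairwise distinct distances in the same order in both models and zero weighted cross-covariance. Every site is splittable, and $Y_p$ and $Y_q$ are linearly independent.*

*Proof.* We perturb Table 2 in three steps. Each step is small enough to keep all strict inequalities obtained before it, including those of Table 3.

*Step 1: the rankings from $p$ and $q$ in model A.* Choose distinct numbers $\omega_v$ close to one for $v\in I\cup J$, with average one on $I$ and on $J$. Multiply $\mu_v$, $x_p(v)$, and $x_q(v)$ by $\omega_v$. This keeps $\bar y=0$ and (1).

For $t\in\{p,q\}$ and $v\in L$, we have $D_A(t,v)=\|x_t\|^2+1-2x_t(v)$. The coordinates $x_p(v)$ and $x_q(v)$ have the same sign. Thus $p$ and $q$ now rank $I$ strictly and alike, and the same holds for $J$.

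*Step 2: the same rankings in model B.* Let $d_I=y_I-y_o/2$ and $d_J=y_J$. For $C\in\{I,J\}$ and $v\in C$, move $y_v$ to $y_C+\theta_vd_C$. Here the $\theta_v$ are small and increase within each $C$ with $D_A(p,v)$.

The inner products $\langle d_C,y_C-y_t\rangle$ for $t=p,q$ are approximately $4.7$ and $425$ when $C=I$. They are $26400$ and $25300$ when $C=J$. All four are positive, so $D_B(t,v)$ increases with $\theta_v$, and the rankings from $p$ and $q$ agree in the two models.

The squared distance of a pair in $L$ is a polynomial in exactly the variables $\theta_v$ of its members in $I\cup J$. Different pairs thus have different polynomials, and a generic $\theta$ makes the distances of model B within $L$ pairwise distinct.

Finally, recompute $\bar y$, $Y_p$, and $Y_q$, and redefine $x_p$ and $x_q$ as the solution of (1). Since $Y_p$ and $Y_q$ remain independent, the solution is unique and continuous in $\theta$. For small $\theta$ it keeps the rankings of Step 1.

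*Step 3: the pairs within $L$.* Let $Y$ be the matrix with rows $y_v$, $v\in L$. Apply $M=(\mathrm{Id}+\varepsilon YY^\top)^{1/2}$ to all features of model A. The cross-covariance stays zero, and $D_A(v,w)=2+\varepsilon D_B(v,w)$ for distinct $v,w\in L$. For small $\varepsilon>0$, all distances are now distinct and in the same order in both models.

It remains to verify (2). We do so before Step 3, which only replaces $\xi_v$ by $M^{-1}\xi_v$. If $w$ is strictly closer to $o$ than to $v$ in model A, then $\langle x_v-x_o,x_w-x_v\rangle<0$, and likewise in model B.

*The sites $p$ and $q$.* For $v\in\{p,q\}$, every other site is closer to $o$ than to $v$ in both models, by Table 3. Take $\xi_v=x_v-x_o$ and $\eta_v=y_v-y_o$.

*The sites in $I\cup J$.* For such a site $v$, take a generic $\eta_v$ close to $y_v-y_o$. The sign $s_w$ of $\langle\eta_v,y_w-y_v\rangle$ is nonzero for every $w\neq v$ and negative for $w\in\{o,p,q\}$. Take

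$$
\xi_v=-e_o+\delta\sum_{w\in(I\cup J)\setminus\{v\}}s_we_w .
$$

Since $x_p(o)$ and $x_q(o)$ are positive, (2) holds for small $\delta>0$.

*The site $o$.* The points of $I$ in model B lie on the line through $y_I$ and $y_o/2$. This line strictly separates $0$ from $y_o$, and hence separates $\bar y$ from $y_o$ for small $\theta$. We can therefore choose $i,i'\in I$ with

$$
\det(y_i-\bar y,\,y_{i'}-\bar y)>0>\det(y_i-y_o,\,y_{i'}-y_o).
$$

Let $y^*$ be a generic point strictly between $y_i$ and $y_{i'}$. Define $\eta_o$ by $\langle\eta_o,y-y_o\rangle=\det(y^*-y_o,\,y-y_o)$. This function is nonzero at every site other than $o$, positive at $i$, and negative at $i'$. It is positive at $p$ and negative at $q$, since $\det(y_I,y_p)=500$ and $\det(y_I,y_q)=-315$.

Now write

$$
Y_q-Y_p=a\,\mu_i(y_i-\bar y)+a'\mu_{i'}(y_{i'}-\bar y).
$$

The left side is close to $(-34,-7)$, and $\det(y_I,(-34,-7))=-75$. Cramer's rule therefore gives $a>0>a'$. For $\xi=ae_i+a'e_{i'}$, Equation (1) turns the right side into $-\langle\xi,x_p\rangle Y_p-\langle\xi,x_q\rangle Y_q$. Hence $\langle\xi,x_p\rangle=1$ and $\langle\xi,x_q\rangle=-1$, while $\langle\xi,x_o\rangle=0$.

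Thus (2) holds at $i$, $i'$, $p$, and $q$. Adding to $\xi$ small multiples of $\pm e_w$ for the remaining $w\in I\cup J$ gives $\xi_o$. ∎

### B.3 From Weighted Sites to Distinct Inputs

*Proof of Theorem 1.* Take the configuration of Lemma B.1 and normalize its weights to sum to one. For $z=(z_p,z_q)$, translate $x_p$ by $z_p$ and $x_q$ by $z_q$. Fix a closed ball $Z$ around $z=0$ on which the strict order and all inequalities (2) persist. This ball does not depend on $m$.

Choose positive integers $m_v$ with sum $m$ and $m_v/m\to\mu_v$. We add $m_v-1$ copies of each site $v$, one at a time. A copy $v'$ is placed at $(x_v+\tau\xi_v,\,y_v+\tau\eta_v)$ with $0<\tau<1/m$, and copies of $p$ and $q$ are translated together with their sites. We maintain two properties for every $z\in Z$:

- (a) The distances are pairwise distinct and in the same order in both models.
- (b) Inequality (2) holds for every original site $v$ and every other point $w$ present.

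When $v'$ is added, every existing point $w\neq v$ satisfies

$$
\begin{aligned}
D_A(v',w)-D_A(v,w)&=-2\tau\langle\xi_v,x_w-x_v\rangle+\tau^2\|\xi_v\|^2,\\
D_B(v',w)-D_B(v,w)&=-2\tau\langle\eta_v,y_w-y_v\rangle+\tau^2\|\eta_v\|^2.
\end{aligned}
$$

By (b) and compactness, a sufficiently small $\tau$ makes these differences nonzero, equal in sign, and smaller than half of every existing gap between squared distances, uniformly on $Z$. It also makes $\{v,v'\}$ the closest pair in both models. This preserves (a).

For (b), the product for $v$ and $v'$ is $\tau^2\|\xi_v\|^2\|\eta_v\|^2>0$. The products for $v'$ and the other original sites are positive by continuity.

The resulting $m$ equally weighted points have cross-covariance

$$
\Sigma_m(z)=\Sigma_m(0)+z_pY_{p,m}^\top+z_qY_{q,m}^\top,
$$

where $Y_{t,m}$ is $1/m$ times the sum of the centered $y$-vectors of $t$ and its copies. As $m\to\infty$, we have $\Sigma_m(0)\to0$ and $Y_{t,m}\to Y_t$. Since $Y_p$ and $Y_q$ form a basis of $\mathbb R^2$, the equation $\Sigma_m(z)=0$ has a unique solution for large $m$, and this solution tends to zero. It eventually lies in $Z$, where (a) holds. ∎

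### B.4 The Remaining Statements

*Proof of Proposition 1.* Part 1. Let $y_1<\dots<y_m$ be real. By agreement on $T_O$, $D_A(1,j)$ strictly increases with $j$ and $D_A(m,j)$ strictly decreases. Their difference is $2\langle x_m-x_1,x_j\rangle$ plus a constant. Thus $\langle x_m-x_1,x_j\rangle$ has positive covariance with $y_j$, and $\Sigma_{AB}\ne0$.

Part 2. Fix $i$. The number $x_i^\top\Sigma_{AB}y_i$ is the covariance of $K_A(i,j)$ and $K_B(i,j)$ for uniform $j$. Given $j\neq i$, these entries are similarly ordered and have nonnegative covariance. The covariance of the conditional means on the two events $j=i$ and $j\neq i$ is

$$
\frac1n\,(1-\langle x_i,\bar x\rangle)(1-\langle y_i,\bar y\rangle).
$$

Hence $\|\Sigma_{AB}\|_F\ge(1-\|\bar x\|)(1-\|\bar y\|)/n$. Also $\|\Sigma_{AA}\|_F\le\operatorname{tr}\Sigma_{AA}=1-\|\bar x\|^2\le2(1-\|\bar x\|)$, and likewise for B. ∎

*Proof of Corollary 1.* Apply $x\mapsto(\tau x,\sqrt{1-\tau^2\|x\|^2})$ to both representations of Theorem 1. As $\tau\to0$, the new squared distances divided by $\tau^2$ converge to the old ones. The order is therefore unchanged for small $\tau$. CKA is a continuous, scale-invariant function of the squared distances, so it tends to zero. ∎

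*Proof of Proposition 2.* After exchanging the models if necessary, $D_B=\lambda D_A+2\gamma$ off the diagonal with $\lambda>0$ and $\gamma\ge0$. Then $\bar K_B=\lambda\bar K_A+\gamma H$. Since $\operatorname{tr}\bar K_A\ge\|\bar K_A\|_F$ and $\|H\|_F=\sqrt n$,

$$
\mathrm{CKA}\ge\frac{\lambda\|\bar K_A\|_F+\gamma}{\lambda\|\bar K_A\|_F+\gamma\sqrt n}\ge\frac1{\sqrt n}.
$$

For even $m$, let $s$ be a sign vector with sum zero, and take $S$ and $G$ from Appendix B.1. The centered matrices $K_A=(1-\varepsilon)ss^\top+\varepsilon G$ and $K_B=(1-\varepsilon)S+\varepsilon K_A$ have distinct distances for small $\varepsilon>0$ and agree on $T_{G/\mathrm{Aff}}$. Their CKA tends to $\mathrm{CKA}(ss^\top,S)=1/\sqrt n$. ∎

## Appendix C Proofs for Section 4

We sort a list of similarly ordered entries and regard it as a nonincreasing step function on $(0,1)$. Integrals without limits are over this interval.

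### C.1 The Centered Floors

**Lemma C.1.** *If $f$ and $g$ are nonincreasing, have mean zero, and are bounded by $R$ in absolute value, then $\int fg\ge R^{-2}\int f^2\int g^2$.*

*Proof.* Let $s$ equal $1$ on $(0,1/2)$ and $-1$ on $[1/2,1)$. The means of $f$ on the two halves are $\pm\int fs$, and likewise for $g$. Chebyshev's inequality on each half gives $\int fg\ge\int fs\int gs$. Moreover,

$$
\int f^2=\int f\,\bigl(f-f(\tfrac12)\bigr)\le R\int\bigl|f-f(\tfrac12)\bigr|=R\int fs,
$$

and the same holds for $g$. ∎

*Proof of Theorem 2.* For centered matrices, define

$$
a_i=\frac1m\sum_jK_A(i,j)^2-\frac1n,\qquad b_i=\frac1m\sum_jK_B(i,j)^2-\frac1n,\qquad c_i=\frac1m\sum_jK_A(i,j)K_B(i,j).
$$

Let $a$, $b$, and $c$ be their averages over $i$, so that $\mathrm{CKA}^2=c^2/\bigl((a+1/n)(b+1/n)\bigr)$.

Let $f$ and $g$ list the off-diagonal entries of row $i$ of the two matrices, each increased by $1/n$. They have mean zero and absolute value at most $m/n$, and

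$$
a_i=\frac nm\int f^2,\qquad b_i=\frac nm\int g^2,\qquad c_i=\frac1n+\frac nm\int fg.
$$

In particular, $a_i,b_i\in[0,1-1/n]$. Lemma C.1 applies to each row under agreement on $T_O$, and to all off-diagonal entries together under agreement on $T_E$. It gives

$$
c_i\ge\frac1n+\frac nm\,a_ib_i\quad(T_O),\qquad\qquad c\ge\frac1n+\frac nm\,ab\quad(T_E).\tag{3}
$$

*Part 1.* Expanding $(1-1/n-a)(1-1/n-b)\ge0$ gives $a+b\le1-\frac1n+\frac n{n-1}ab$. Since $2n/m\ge n/(n-1)$ for $n\ge3$,

$$
\Bigl(a+\frac1n\Bigr)\Bigl(b+\frac1n\Bigr)\le\frac1n+\frac n{n-1}\,ab\le\frac1n+\frac{2n}m\,ab\le nc^2,
$$

where the last step uses (3). Hence $\mathrm{CKA}^2\ge1/n$. Equality of the floor for even $m$ follows from Proposition 2 and $T_E\preceq T_{G/\mathrm{Aff}}$.

*Part 2, lower bounds.* By (3), $\langle K_A,K_B\rangle_F\ge m^2/n$. The first claim follows from $\|K_A\|_F=m/\sqrt{\mathrm{PR}_A}$ and the same identity for B.

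For the asymptotic bound, we may assume $\mathrm{CKA}\le5/m$. Then $c\le5/m$, and (3) bounds the average of $a_ib_i$ by $4/n$. The sets $U_A=\{i:a_i>m^{-1/3}\}$ and $U_B=\{i:b_i>m^{-1/3}\}$ therefore share $O(m^{2/3})$ inputs. By symmetry of $K_A$,

$$
\|K_A\|_F^2\le|U_A|^2+2m^2\bigl(m^{-1/3}+1/n\bigr),
$$

and likewise for B. Since $|U_A|+|U_B|\le m+o(m)$, we obtain $\|K_A\|_F\|K_B\|_F\le(1/4+o(1))m^2$. Hence $\mathrm{CKA}\ge(4-o(1))/m$.

*Part 2, upper bound.* Let $u_1,\dots,u_m$ be the centered regular simplex, and take disjoint sets $U_A$ and $U_B$ of size $2\lfloor m/4\rfloor$. Let $\bar u$ be the mean of the $u_i$ over $U_A$, and let $e$ be a unit vector orthogonal to the simplex. Model A replaces the vectors indexed by $U_A$ with $\bar u\pm(1-\|\bar u\|^2)^{1/2}e$, using each sign equally often. Model B does the same on $U_B$.

Both representations are centered. In every row, at least one of the two Gram matrices has all off-diagonal entries equal to $-1/n$. Thus no comparison within a row is reversed, and $c=1/n$. Since $\|\bar u\|^2\le1/|U_A|$, both Frobenius norms are $(1/2+o(1))m$. The CKA is $(4+o(1))/m$, and Lemma 1 removes the ties.

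*Part 3.* Place the inputs at equal spacing on a circle, and let $\theta\in[0,\pi]$ be the angle between inputs $i$ and $j$. Define

$$
K_A(i,j)=\cos\theta,\qquad K_B(i,j)=\tfrac12(\cos2\theta+\cos3\theta)=\cos\tfrac{5\theta}2\cos\tfrac\theta2.
$$

These centered Gram matrices are circulant with disjoint frequencies, so their CKA is zero.

The second function strictly decreases on $[0,\pi/3]$ and exceeds $0.69$ at $\pi/10$. It is nonpositive on $[\pi/5,3\pi/5]$ and at most $\cos(3\pi/10)<0.6$ on $[3\pi/5,\pi]$. The pairs with $\theta\le\pi/10$ therefore precede all other pairs in both models, in the same order.

After Lemma 1, the two strict orders share this initial segment. It contains the $2\lfloor m/20\rfloor$ nearest neighbors of every input. It also contains a spanning cycle, so Kruskal's algorithm finishes within it. The CKA of the perturbed pairs tends to zero. ∎

### C.2 The Bound in the Effective Dimension

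**Lemma C.2.** *Let $g$ be nonincreasing with $|g|\le1$, $\int g=0$, $\int g^2=\sigma^2>0$, and $\int g^3\ge0$. For $0<u\le1/2$, the function $F(u)=\int_0^ug$ satisfies*

$$
F(u)\ge\min\{u\sigma/4,\ \sigma^2\sqrt u/5\}.
$$

*Proof.* Put $\tau=F(u)/u$. The function $F$ is concave with $F(0)=F(1)=0$. Thus $F(v)\le2F(u)\le\tau$ for $v\le u$, and $F(v)\le\tau$ for $v\ge u$. It follows that

$$
\sigma^2\le\int|g|=2\max F\le2\tau,
$$

so $h=\sigma^2/\tau$ lies in $(0,2]$. Since $g\le\tau$ on $(u,1)$, we also have $\int(g-\tau)_+\le\max_{v\le u}F(v)\le2F(u)$.

Integrate the pointwise inequality $(g-\tau)(g+h)^2\le9(g-\tau)_+$. Using $\int g=0$ and $\int g^3\ge0$ gives

$$
\frac{\sigma^4}\tau-\tau\sigma^2=(2h-\tau)\sigma^2-\tau h^2\le18F(u).
$$

If $\tau\ge\sigma/4$, then $F(u)\ge u\sigma/4$. Otherwise the left side is at least $\frac{15}{16}\sigma^4u/F(u)$, and $F(u)^2\ge\frac{15}{288}\sigma^4u\ge\sigma^4u/25$. ∎

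*Proof of Theorem 3.* Let $f$ and $g$ list all $m^2$ entries of $K_A$ and $K_B$ in their common nonincreasing order. Both have mean zero and absolute value at most one. Their third moments are nonnegative by the Schur product theorem. Their $L^2$ norms are $\sigma_A=\mathrm{PR}_A^{-1/2}$ and $\sigma_B=\mathrm{PR}_B^{-1/2}$. With $\gamma=\min\{\sigma_A,\sigma_B\}$, we must show that $\int fg\ge\gamma\sigma_A\sigma_B/80$.

For $s,t\in[-1,1]$, let $u_s$ and $w_t$ be the measures of $\{f>s\}$ and $\{g>t\}$. Then $f=\int_{-1}^1(\mathbf 1_{(0,u_s)}-u_s)\,ds$, and likewise for $g$. With $F(u)=\int_0^ug$, this gives Hoeffding's identity

$$
\int fg=\int_{-1}^1F(u_s)\,ds=\int_{-1}^1\!\int_{-1}^1\bigl(\min\{u_s,w_t\}-u_sw_t\bigr)\,ds\,dt,\tag{4}
$$

in which both integrands on the right are nonnegative.

Put $r=\gamma^2/36$ and

$$
N_A^+=\int_{\{s:\ r\le u_s\le1/2\}}\sqrt{u_s}\,ds,\qquad N_A^-=\int_{\{s:\ r\le1-u_s\le1/2\}}\sqrt{1-u_s}\,ds,
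$$

and define $N_B^\pm$ in the same way. Minkowski's inequality gives

$$
\sigma_A\le\int_{-1}^1\sqrt{u_s(1-u_s)}\,ds\le N_A^++N_A^-+2\sqrt r.
$$

Since $2\sqrt r\le\sigma_A/3$, one of $N_A^+$ and $N_A^-$ is at least $\sigma_A/3$. The same holds for B.

Suppose $N_A^+\ge\sigma_A/3$. For $u\in[r,1/2]$, Lemma C.2 gives $F(u)\ge\gamma\sigma_B\sqrt u/24$. By (4), $\int fg\ge\gamma\sigma_A\sigma_B/72$. The case $N_B^+\ge\sigma_B/3$ is symmetric.

In the remaining case, $N_A^-\ge\sigma_A/3$ and $N_B^-\ge\sigma_B/3$. When $u'=1-u_s$ and $w'=1-w_t$ lie in $[r,1/2]$, the last integrand of (4) equals

$$
\min\{u',w'\}\bigl(1-\max\{u',w'\}\bigr)\ge\tfrac12\sqrt{2r}\,\sqrt{u'w'}.
$$

Hence $\int fg\ge\frac{\sqrt2\,\gamma}{12}\cdot\frac{\sigma_A\sigma_B}9\ge\gamma\sigma_A\sigma_B/80$.

For the converse, split the inputs into $d+1$ equal groups. Model B sends the groups to the vertices of a centered regular simplex in $\mathbb R^d$. Model A sends half of the groups to $1$ and the others to $-1$. No comparison is reversed, $\mathrm{PR}_A=1$, $\mathrm{PR}_B=d$, and $\langle K_A,K_B\rangle_F=m^2/d$. The CKA is $1/\sqrt d$, and Lemma 1 removes the ties. ∎

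## Appendix D Limitations and Open Problems

**Scope.** All results concern exact agreement and worst-case configurations. They do not describe typical trained models, and we ran no experiments. Theorems 2 and 3 require unit norm and mean zero at the same time.

**Size of the Example.** We did not compute $m_0$. The weights in Table 2 differ by a factor of $2.1\times10^7$, so our construction needs very large evaluation sets, with most inputs in one tight cluster. The smallest $m$ with zero floor is open. So is the question of whether both representations in Theorem 1 can be planar.

**Constants.** Theorem 3 determines the dependence on the effective dimension but not the constant. We do not know whether $1/80$ can be replaced by $1$, which would be optimal and would contain the lower bound in part 1 of Theorem 2.
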